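# The Price of Unequal Lags in Regularized Score Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Score Centering (RSC) penalizes the divergence of the learner from the checkpoint that generated each sample. In a fully asynchronous pipeline, the age of that checkpoint depends on the responses it generated. We ask what this dependence costs, and determine the worst-case exponent exactly. For a large KL coefficient $\beta$, each token's logit moves at a speed inversely proportional to the mean lag of the responses that contain it. Binary deterministic rewards tolerate this effect, but graded rewards do not. Suppose the mean lags of slow and fast groups have ratio $\kappa>1$, and responses have $H$ tokens. Then matching best-of-$N$ sampling takes $\beta\,\mathsf S(\kappa)^{H+o(H)}$ updates in the worst case, where $\mathsf S$ is Specht's ratio, the sharp constant in the reverse inequality of arithmetic and geometric means. The lower bound holds with constant $N$, constant accuracy, no sampling noise, and every $\beta\ge H^9$. Dividing each sample's KL coefficient by its lag reduces the count to $O(\beta\epsilon^{-1}\log(N/\epsilon))$. Up to a constant factor, no other weighting by lag achieves this for all lag distributions.

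## 1 Introduction

Asynchronous reinforcement learning trains on responses from earlier checkpoints. Score centering removes the drift that a reward baseline causes on such data (Marek and Ryabinin, 2026). Bai, Ye, Zhang, Kumar, and Zhang (2026), whom we cite as *Bai et al.*, add a token-level reverse KL penalty toward the behavior policy. They prove that the resulting method, RSC, matches best-of-$N$ sampling after $O(\log(N/\epsilon))$ rounds at every horizon. Their theorems use binary rewards, and each round draws its data from the latest policy.

Their fully asynchronous experiments work differently. A response group joins the training queue when its generation and tool calls finish, and each sample is regularized toward the checkpoint that produced it. The content of a response therefore helps to choose its KL reference. A quick answer is tied to a recent policy, while an answer that runs a long test suite is tied to an old one. Does it matter that the lags are unequal?

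One might expect a slowdown by at most the largest lag. We show that this is right for binary deterministic rewards. With graded rewards, or a verifier with random outcomes, any inequality of mean lags can cause a slowdown exponential in the horizon. The learner can move away from a continuation quickly and return to it slowly, and these differences compound along a response. Holding fast groups back until they are as late as slow groups then gives an exponential speedup.

Our analysis has three parts. We first reduce the delayed updates to a flow, with an error that depends on neither the vocabulary size nor the smallest token probability. We then prove upper and lower bounds with the same exponential rate. Finally, we identify the penalty weights that remove the effect. All results concern population objectives fitted exactly over tabular policies. Appendix A gives the formal statements and proofs.

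## 2 Related Work

**Regularization toward the sampler.** Besides RSC, the methods of Zhang (2026) and Hu et al. (2026) use the sampler as the KL reference. Proximal KL keeps a separate reference and identifies its stationary policy under mixtures of stale checkpoints (Bai, Yao, and Zhang, 2026). He et al. (2026) analyze asynchronous training under a regularity assumption on sampling, and Li et al. (2026) observe that less accurate groups tend to be staler. Yang et al. (2026) adapt trust regions to staleness.

The closest precedent for our correction is the ZAYA1 report (Washbourne et al., 2026). It describes a length bias caused by subtracting a stale sequence log-ratio from the reward. It also suggests rescaling that penalty by the lag, based on a first-order approximation that it credits to Bartoldson. Lag rescaling is therefore not our idea. We prove when it is needed and what omitting it costs.

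**Convergence of natural policy gradient.** With equal lags, our flow is the natural gradient flow (Kakade, 2001; Müller and Çaycı, 2024). Synchronous natural policy gradient has bounds polynomial in the horizon (Agarwal et al., 2021; Barua and Khodadadian, 2026). Exponential lower bounds are known for ordinary softmax policy gradient (Li et al., 2021), whose update vanishes at rarely visited states. That mechanism is absent here, since every history learns at a rate within a factor $\kappa$ of every other. Strategy-dependent delays have been studied in replicator dynamics (Miękisz and Bodnar, 2021), and our construction resembles a Parrondo ratchet (Harmer and Abbott, 1999). The constant in our bounds is that of Specht (1960). We know of no earlier convergence rate for a sampler-anchored KL penalty with response-dependent lags.

## 3 Methodology

### 3.1 Background: Regularized Score Centering

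We fix one prompt. Responses $Y=(a_1,\ldots,a_H)$ are the leaves of a finite deterministic token tree, and shorter responses are padded with deterministic tokens. Rewards satisfy $R(Y)\in[0,1]$, and the initial policy $\pi_0$ has full support.

Write $h_t=a_{<t}$ for a history, $d^\pi(h)$ for its probability, and $V^\pi(h)$ for its value. Put $Q^\pi(h,a)=V^\pi(ha)$, $A^\pi=Q^\pi-V^\pi$, and $J(\pi)=\mathbb E_\pi R$. The benchmark $V_N(\pi_0)$ is the expected largest reward among $N$ independent responses from $\pi_0$. We measure distance between policies by $d_\infty(\pi,\pi')=\|\log\pi-\log\pi'\|_\infty$, the maximum over histories and tokens.

A group $\mathbf Y$ contains $G\ge2$ independent responses from a behavior policy $\mu$. Let $\widetilde R_i$ be the reward of response $i$ minus the mean reward of the others, and let $\rho=\pi/\mu$ be the token ratio. The RSC objective of the group is

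$$
w_\beta(\pi;\mu,\mathbf Y)=\frac1G\sum_{i,t}\Big\{\widetilde R_i\big[F(\rho(h_{i,t},a_{i,t}))-\mathbb E_{a\sim\mu}F(\rho(h_{i,t},a))\big]-\beta K(\rho(h_{i,t},a_{i,t}))\Big\}.
$$

Here $K(\rho)=\rho\log\rho-\rho+1$. RSC without importance sampling uses $F(\rho)=\log\rho$, and RSC with truncated importance sampling uses $F(\rho)=\rho-1$. As in the regularized theorems of Bai et al., we keep $|\log\rho|\le1/2$, so caps of two are inactive. Our results hold for both variants.

### 3.2 Introducing Response-Dependent Lags

Fix a finite set $\mathcal L$ of probability laws on $\{1,\ldots,D\}$. We assume that the support of each law has greatest common divisor one. This holds, for example, when queueing makes two consecutive lags possible. A *lag rule* assigns a law in $\mathcal L$ to each group, symmetrically in its responses.

Groups are launched at a constant rate. A group generated by $\pi_i$ draws a lag $\tau$ from its law and is used to compute $\pi_{i+\tau}$. Thus $\tau=1$ is synchronous training. We set $\pi_i=\pi_0$ for $i\le0$.

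We allow a positive weight $\omega(j)$ on the penalty of a sample with lag $j$. Ordinary RSC has $\omega\equiv1$. Update $k$ returns any maximizer

$$
\pi_k\in\operatorname*{arg\,max}_{\pi:\ \max_{j\le D}d_\infty(\pi,\pi_{k-j})\le1/2}\ \sum_{j=1}^D\mathbb E_{\mathbf Y\sim\pi_{k-j}}\big[\mathbf 1\{\tau=j\}\,w_{\beta\omega(j)}(\pi;\pi_{k-j},\mathbf Y)\big]. \tag{1}
$$

The feasible set always contains $\pi_{k-1}$. Define

$$
T_{\min}=\min_{\nu\in\mathcal L}\mathbb E_\nu[\tau\omega(\tau)],\qquad
T_{\max}=\max_{\nu\in\mathcal L}\mathbb E_\nu[\tau\omega(\tau)],\qquad
\kappa=\frac{T_{\max}}{T_{\min}}.
$$

For ordinary RSC, $\kappa$ is the ratio of the largest to the smallest mean lag.

## 4 Analysis of Asynchronous Regularized Score Centering

### 4.1 Lag Acts as Friction

A log-probability that moves steadily is about $j$ steps away from the checkpoint of lag $j$. The penalty therefore resists its motion in proportion to the lag.

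Let $\nu^\pi_{h,a}$ be the lag law of a group from $\pi$, given that its first response passes through $ha$. Let $T^\pi(h,a)$ be the mean of $\tau\omega(\tau)$ under this law. In the time scale $s=k/\beta$, the updates follow the flow

$$
\frac{d}{ds}\log\pi(a\mid h)=g^\pi(h,a):=\frac{Q^\pi(h,a)-\lambda^\pi(h)}{T^\pi(h,a)},\qquad
\lambda^\pi(h)=\frac{\mathbb E_{a\sim\pi}[Q^\pi/T^\pi]}{\mathbb E_{a\sim\pi}[1/T^\pi]}. \tag{2}
$$

Lemma A.4 proves this approximation. When $T$ is constant, the advantages telescope along each response, and $\pi(Y)\propto\pi_0(Y)e^{sR(Y)/T}$. When $T$ varies, each advantage has its own divisor and the sum no longer telescopes.

### 4.2 Why Unequal Lags Can Stall Learning

**Fast losses and slow gains.** Consider a path on which each history offers an exit, and suppose that every exit is currently preferred. The learner compares each exit with the next one. If the next exit is worse and fast, the preference for leaving grows quickly. If the next exit is better and slow, that preference decays slowly. Alternating these situations can preserve every exit, although the exits improve with depth on average.

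**The sharp rate.** For $\kappa>1$, put

$$
L=\frac{\kappa-1}{\log\kappa},\qquad
\mathsf S=\mathsf S(\kappa)=Le^{1/L-1}=\max_{0\le\alpha\le1}\frac{\alpha+(1-\alpha)\kappa}{\kappa^{1-\alpha}}.
$$

This is Specht's ratio. Each added token can multiply the waiting time by $\mathsf S$, and asymptotically by no more (Theorems A.1 and A.2). For example, $\mathsf S(2)\approx1.06$ and $\mathsf S(10)\approx1.86$, while $\log\mathsf S(1+x)\sim x^2/8$ as $x\to0$.

### 4.3 Restoring Fast Convergence

The weights $\omega(j)=1/j$ give $T\equiv1$ under every lag rule, which restores the telescoping identity. The table summarizes the results for sufficiently large $\beta$.

| Rewards | Lags and weights | Updates to match best-of-$N$, divided by $\beta$ |
|---|---|---|
| Binary, deterministic | Any | $O(\log(N/\epsilon))$ |
| Graded | $\kappa=1$, including $\omega(j)=1/j$ | $O(\epsilon^{-1}\log(N/\epsilon))$ |
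| Graded | $\kappa>1$ | $\mathsf S(\kappa)^{H+o(H)}$ in the worst case, for fixed $\epsilon$ and fixed large $N$ |

No other weighting works for all lag distributions. If $j\omega(j)\ne\omega(1)$ for some $j$, take $\mathcal L$ to contain the point mass at one and the uniform law on $\{1,j\}$. Then $\kappa>1$, and the exponential lower bound applies.

## 5 Conclusion and Future Work

A KL penalty toward the behavior policy lets generation latency set the learning rate of each token. With graded rewards, the worst-case cost is exponential in the horizon, with base $\mathsf S(\kappa)$. Dividing the penalty by the lag removes this cost, and the correction needs only the version of the sampler.

Our hard instances use $O(H)$ tokens at some histories and give some leaves very small initial probabilities. We do not know whether a uniform initial policy admits the same rate. We also leave open the rate when $\beta$ and the reward range are both constant, and the size of the effect in neural training.

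## Appendix A. Convergence with Equal and Unequal Lags

### A.1 Setup and main convergence results

Fix $G$, $\mathcal L$, and $\omega$. Unless stated otherwise, positive constants $c,C$ and the notation $O(\cdot)$ depend only on these. An *instance* consists of a token tree, rewards, an initial policy, and a lag rule. Throughout, $0<\epsilon<1$, $N\ge1$, and $(\pi_k)$ satisfies Equation (1).

**Theorem A.1 (Exponential slowdown).** *Suppose $\kappa>1$. For every $\epsilon$ there are $N_0$ and $H_0$ with the following property. For each $H\ge H_0$, there is an instance of horizon $H$ with $V_{N_0}(\pi_0)\ge1-\epsilon$ on which, for every $\beta\ge H^9$,*

$$
J(\pi_k)\le\epsilon\qquad\text{for all }k\le\beta\,\mathsf S^He^{-4H^{3/4}}.
$$

**Theorem A.2 (Matching upper bound).** *Suppose $\kappa>1$ and $H\ge C$. Put*

$$
s_*=\mathsf S^H(H/\epsilon)^{C\sqrt H}\log(2N/\epsilon).
$$

*On every instance and for all sufficiently large $\beta$, $J(\pi_{\lceil\beta s_*\rceil})\ge V_N(\pi_0)-\epsilon$.*

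**Theorem A.3 (Two cases without slowdown).** *The bound $J(\pi_k)\ge V_N(\pi_0)-\epsilon$ holds in each of the following cases.*

1. *$\kappa=1$, $\beta\ge CH^2/\epsilon$, and $k\ge C\beta\epsilon^{-1}\log(2N/\epsilon)$.*
2. *Rewards are binary, $\beta\ge CH^2$, and $k\ge C\beta\log(2N/\epsilon)$.*

Let $k_\beta$ be the first update that is within $\epsilon$ of $V_N(\pi_0)$. Apply Theorem A.2, and Theorem A.1 at accuracy $(1-\epsilon)/3$. For $\kappa>1$, fixed $\epsilon$, and fixed sufficiently large $N$, they give

$$
\sup_{\text{instances of horizon }H}\ \limsup_{\beta\to\infty}\frac{k_\beta}{\beta}=\mathsf S(\kappa)^{H+O(H^{3/4})}.
$$

**Smaller coefficients and random outcomes.** Multiplying $R$ and $\beta$ by the same number leaves the iterates unchanged. For any $\beta\le H^9$, including the value $\beta=2$ analyzed by Bai et al., multiply the rewards in Theorem A.1 by $\beta/H^9$. Ordinary RSC then earns at most an $\epsilon/(1-\epsilon)$ fraction of the benchmark for exponentially many updates. With $\omega(j)=1/j$, it earns a $1-O(\epsilon)$ fraction after $O_\epsilon(H^9)$ updates.

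The objective is also affine in the rewards. The theorems therefore cover a verifier that returns one with probability $R(Y)$, independently of the lag.

**A quantile of the initial rewards.** Both upper bounds use the largest reward value $r$ with $\pi_0(R\ge r)\ge\epsilon/(2N)$. Since $\pi_0(R>r)<\epsilon/(2N)$,

$$
V_N(\pi_0)\le r+\epsilon/2. \tag{3}
$$

### A.2 From asynchronous updates to the flow

Condition a group on a prefix of its first response. Replacing $\pi$ by $\pi'$ changes this conditional law by at most $GHd_\infty(\pi,\pi')$ in total variation. Hence $Q^\pi$, $\nu^\pi_{h,a}$, $T^\pi$, and $g^\pi$ are $O(H)$-Lipschitz in $d_\infty$. Also $\|g^\pi\|_\infty\le1/T_{\min}$, so the flow (2) exists for all time.

The first lemma uses the method of frozen coefficients (Desoer, 1970). Its uniformity over instances is what allows a polynomial $\beta$ in Theorem A.1.

**Lemma A.4 (Uniform velocity estimate).** *Let $\pi(s)$ interpolate the iterates linearly, with $\pi(k/\beta)=\pi_k$. If $\beta\ge CH$, then for all $s\ge0$,*

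$$
\int_0^s\Big\|\frac{d}{ds'}\log\pi(s')-g^{\pi(s')}\Big\|_\infty ds'\le\frac{C(1+Hs)}{\beta}. \tag{4}
$$

*Proof.* Put $u_k=\beta\log(\pi_k/\pi_{k-1})$, so that $u_k=0$ for $k\le0$. We prove by induction that $\|u_k\|_\infty\le U$, for a constant $U$ chosen in Step 3. Assume this for all indices below $k$, and let $\beta/H$ be large in terms of $U$.

**Step 1: the first-order condition.** Differentiate the objective in (1) with respect to $\pi(a\mid h)$, and divide by $d^{\pi_{k-1}}(h)$. By symmetry of the lag rule, the result at $\pi_k$ is

$$
\sum_j\frac{d^{\pi_{k-j}}(h)}{d^{\pi_{k-1}}(h)}\Big\{F'(\rho_j)\mathcal A_j(h,a)-\omega(j)\,\nu^{\pi_{k-j}}_{h,a}(j)\sum_{i=0}^{j-1}u_{k-i}(h,a)\Big\}. \tag{5}
$$

Here $\rho_j=\pi_k(a\mid h)/\pi_{k-j}(a\mid h)$, and

$$
\mathcal A_j(h,a)=\mathbb E_{\pi_{k-j}}[\widetilde R_1\mathbf 1\{\tau=j\}\mid ha]-\mathbb E_{\pi_{k-j}}[\widetilde R_1\mathbf 1\{\tau=j\}\mid h],
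$$

where the conditioning concerns the first response.

The history ratios are $1+O_U(H/\beta)$, and the lag laws differ from $\nu^{\pi_{k-1}}_{h,a}$ by $O_U(H/\beta)$. Thus (5) equals $-\gamma_au_k(h,a)+O_U(1)$ with $c\le\gamma_a\le C$.

Let $\lambda_k(h)$ be the multiplier for normalization. The feasible interval of each token contains $\pi_{k-1}(a\mid h)$ in its interior. The KKT conditions therefore make (5) at least $\lambda_k(h)$ when $u_k(h,a)\ge0$, and at most $\lambda_k(h)$ when $u_k(h,a)\le0$. Tokens of both kinds exist, so $\lambda_k(h)=O_U(1)$. The same inequalities then give $u_k=O_U(1)$. No radius constraint is active, and (5) equals $\lambda_k(h)$.

Replacing every $\pi_{k-j}$ by $\pi_{k-1}$, and $F'$ by one, costs $O_U(H/\beta)$. The terms $\mathcal A_j$ then sum to $A^{\pi_{k-1}}$. With $q_i(\nu)=\sum_{j>i}\omega(j)\nu(j)$, we obtain

$$
\begin{aligned}
\sum_{i=0}^{D-1}q_i(\nu^{\pi_{k-1}}_{h,a})\,u_{k-i}(h,a)+\lambda_k(h)&=A^{\pi_{k-1}}(h,a)+O_U(H/\beta),\\
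\sum_a\pi_{k-1}(a\mid h)\,u_k(h,a)&=O_U(1/\beta).
\end{aligned} \tag{6}
$$

The second equation follows by expanding $\sum_a\pi_{k-1}(a\mid h)e^{u_k(h,a)/\beta}=1$.

**Step 2: stability with frozen coefficients.** Fix a probability vector $p$ and laws $\nu_a$ in the convex hull $\overline{\mathcal L}$ of $\mathcal L$. With zero initial data, consider the system

$$
\sum_iq_i(\nu_a)u_{l-i}(a)+\lambda_l=b_l(a),\qquad\sum_ap(a)u_l(a)=n_l,\qquad l\ge1.
$$

Write $\widehat q_\nu(\zeta)=\sum_iq_i(\nu)\zeta^i$, and use hats for the other generating functions. Then

$$
\widehat u(a)=\frac{\widehat b(a)-\widehat\lambda}{\widehat q_{\nu_a}},\qquad
\widehat\lambda=\frac{\sum_ap(a)\widehat b(a)/\widehat q_{\nu_a}-\widehat n}{\sum_ap(a)/\widehat q_{\nu_a}}. \tag{7}
$$

For $|\zeta|\le1$ and $\zeta\ne1$, the assumption on supports gives

$$
\operatorname{Re}\big[(1-\zeta)\widehat q_\nu(\zeta)\big]=\sum_j\omega(j)\nu(j)\operatorname{Re}(1-\zeta^j)>0.
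$$

Also $\widehat q_\nu(1)=\mathbb E_\nu[\tau\omega(\tau)]>0$. So for each $|\zeta|\le1$, the values $\widehat q_\nu(\zeta)$ lie in one open half-plane whose boundary contains zero. The same is true of their reciprocals, and neither denominator in (7) vanishes.

The set $\overline{\mathcal L}$ is compact, as is the space of probability measures on it. Both denominators are therefore uniformly bounded away from zero on some disk $|\zeta|\le\varrho$ with $\varrho>1$. Cauchy's estimate yields

$$
u_l=\sum_{i=0}^{l-1}M_i(b_{l-i},n_{l-i}),\qquad\|M_i\|_{\infty\to\infty}\le C\varrho^{-i},
$$

where $\sum_{i\ge0}M_i$ is the linear map in (7) at $\zeta=1$.

**Step 3: close the induction.** Equation (6) holds at every index $1\le l\le k$. Replace its coefficients and advantages by those of $\pi_{k-1}$. This changes the inputs at index $l$ by $O_U(H(1+k-l)/\beta)$, which is summable against $\varrho^{-(k-l)}$. At $\zeta=1$, the map (7) sends $(A^{\pi_{k-1}},0)$ to $g^{\pi_{k-1}}$. Hence

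$$
\|u_k-g^{\pi_{k-1}}\|_\infty\le C_1\varrho^{-k}+O_U(H/\beta),
$$

with $C_1$ independent of $U$. Choosing $U=1/T_{\min}+C_1+1$ closes the induction.

On the $k$th interpolation interval, the logarithmic velocity is $u_k+O(1/\beta)$, and $g^{\pi(s)}=g^{\pi_{k-1}}+O(H/\beta)$. Integration proves (4). ∎

### A.3 Reward progress along the flow

The next lemma supplies the constant lost at each token.

**Lemma A.5 (Scalar inequality).** *Let $\kappa>1$, $m\in[L/\kappa,L]$, and $p\ge\max\{2,2\kappa/L\}$. With $\mathsf S_p=\mathsf Se^{C/p}$, all $x,y\ge0$ satisfy*

$$
x^p\le\mathsf S_p\,y^p+mp\,x^{p-1}(x-y).
$$

*Proof.* The maximum of $x^p-mp\,x^{p-1}(x-y)$ over $x\ge0$ occurs at $x=m(p-1)y/(mp-1)$. Its value is

$$
m\Big(1+\frac{1-m}{mp-1}\Big)^{p-1}y^p\le m\exp\Big(\frac1m-1+\frac{(1-m)^2}{m(mp-1)}\Big)y^p.
$$

The function $me^{1/m-1}$ is convex and equals $\mathsf S$ at both $L/\kappa$ and $L$. ∎

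We apply this inequality to the shortfall from the quantile $r$.

**Lemma A.6 (Integrated reward shortfall).** *Let $\pi(s)$ solve (2) from $\pi_0$, and take $\kappa$ and $p$ as in Lemma A.5. For every $S>0$,*

$$
S\,[r-J(\pi(S))]_+^p\le(2H)^p\,\mathsf S_p^H\,pT_{\max}\log(2N/\epsilon).
$$

*Proof.* **Step 1: values increase.** Since $\mathbb E_{a\sim\pi}g^\pi(h,a)=0$,

$$
\dot V(h)=\mathbb E_{a\sim\pi}\frac{(Q(h,a)-\lambda(h))^2}{T(h,a)}+\mathbb E_{a\sim\pi}\dot V(ha).
$$

Backward induction gives $\dot V\ge0$. Put $e(h)=|\lambda(h)-V(h)|\le1$. Jensen's inequality gives $e(h)^2\le T_{\max}\dot V(h)$, so $\int_0^Se(h)^p\,ds\le T_{\max}$.

**Step 2: compare adjacent histories.** Let $\pi^\star$ be $\pi_0$ conditioned on $R\ge r$. On histories reached by $\pi^\star$, define

$$
f(h)=[r-V(h)]_+,\qquad\mathcal D_s(h)=\mathrm{KL}\big(\pi^\star(\cdot\mid h)\,\|\,\pi(s)(\cdot\mid h)\big).
$$

When $f(h)>0$, we have $f(h)-f(ha)-e(h)\le Q(h,a)-\lambda(h)$. Apply Lemma A.5 with $x=f(h)$, $y=f(ha)+e(h)$, and $m=LT_{\min}/T(h,a)$. Averaging over $a\sim\pi^\star$ gives

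$$
f(h)^p\le\mathsf S_p\,\mathbb E_{a\sim\pi^\star}\big(f(ha)+e(h)\big)^p-pLT_{\min}f(h)^{p-1}\dot{\mathcal D}_s(h).
$$

This also holds when $f(h)=0$. The function $f(h)^{p-1}$ is nonincreasing in time and lies in $[0,1]$. Integration by parts therefore gives

$$
-\int_0^Sf(h)^{p-1}\dot{\mathcal D}_s(h)\,ds\le\mathcal D_0(h).
$$

**Step 3: iterate over positions.** Put $\Lambda_t^p=\mathbb E_{\pi^\star}\int_0^Sf(h_t)^p\,ds$ and $\ell=\log(2N/\epsilon)$. The chain rule gives $\mathbb E_{\pi^\star}\mathcal D_0(h_t)\le\ell$. By Minkowski's inequality and $LT_{\min}\le T_{\max}$,

$$
\Lambda_t^p\le\mathsf S_p\big(\Lambda_{t+1}+T_{\max}^{1/p}\big)^p+pT_{\max}\ell.
$$

Thus $\Lambda_t\le\mathsf S_p^{1/p}\big(\Lambda_{t+1}+2(pT_{\max}\ell)^{1/p}\big)$. Since $\Lambda_{H+1}=0$, we obtain $\Lambda_1^p\le(2H)^p\mathsf S_p^HpT_{\max}\ell$. Monotonicity of the root value completes the proof. ∎

### A.4 Construction of slow instances

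Assume $\kappa>1$, and label each response *fast* or *slow*. A group containing a slow response uses a law attaining $T_{\max}$. Every other group uses a law attaining $T_{\min}$.

We first ignore the other members of the group. Give a response the weight $T_{\min}$ if it is fast and $T_{\max}$ if it is slow. Let $\overline g^\pi$ be the field in (2) with $T^\pi(h,a)$ replaced by the mean weight of a response through $ha$. At each history, this field depends only on the subtree below it.

A *$\delta$-path* is a piecewise $C^1$ curve of policies, starting at $\pi_0$, such that

$$
\int_0^s\Big\|\frac d{ds'}\log\pi-\overline g^\pi\Big\|_\infty ds'\le1+\delta s\qquad\text{for all }s\ge0. \tag{8}
$$

Its restriction to a subtree is again a $\delta$-path. A curve that satisfies (8) on a finite interval extends to a $\delta$-path by following $\overline g$.

A labelled tree with an initial policy is a *$(b,B,S)$-trap for $\delta$* if its rewards are at most $B$ and every $\delta$-path has root value at most $b$ on $[0,S]$.

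Consider a history with two tokens, *exit* and *continue*. Let $p$ be the exit probability and $x=\log(p/(1-p))$. The field (2) gives

$$
\dot x=\frac{Q_{\rm exit}-Q_{\rm cont}}{(1-p)T_{\rm exit}+pT_{\rm cont}}. \tag{9}
$$

The same formula holds for $\overline g$ with the mean weights in place of $T$. On a $\delta$-path, its integrated error is at most $2(1+\delta s)$.

The next lemma builds a *timer*: a single decision whose preferred leaf changes at prescribed times.

**Lemma A.7 (Timers).** *Take labelled leaves with rewards $r_0<\cdots<r_m$, whose increments are at least $\Delta$, and weights $T_0,\ldots,T_m$. Fix switch times $0<\sigma_1<\cdots<\sigma_m$. Schedule leaf $i$ on $[\sigma_i,\sigma_{i+1})$, where $\sigma_0=0$ and $\sigma_{m+1}=\infty$. There is a full-support initial distribution with the following property on every $\delta$-path. If $s$ is at distance at least $M$ from all switch times, each unscheduled leaf $l$ satisfies*

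$$
T_l\log p_l(s)\le2T_{\max}(1+\delta s)-M\Delta.
$$

*Proof.* Put $y_i=\sum_{j=1}^i\sigma_j(r_j-r_{j-1})$. Set $p_i(0)=\exp(-(y_i+y)/T_i)$, choosing $y$ so that these probabilities sum to one. Integrating the flow gives

$$
T_i\log p_i(s)=sr_i-y_i-Z(s)+E_i(s),\qquad|E_i(s)|\le T_{\max}(1+\delta s),
$$

where $Z(s)$ does not depend on $i$. The scheduled leaf maximizes $sr_i-y_i$ with margin at least $M\Delta$. Subtract its equation from that of leaf $l$, and use that its log-probability is nonpositive. ∎

We now turn a trap of polynomial duration into one of exponential duration.

**Lemma A.8 (Amplification).** *Let $n$ be sufficiently large, $\delta\le n^{-7}$, and $b+\frac12\le B\le1-n^{-1/4}$. Every $(b,B,n^{10})$-trap for $\delta$ can be extended, by adding $n$ to its horizon, to a*

$$
\big(b+n^{-1/4},\ B+n^{-1/4},\ \mathsf S^ne^{-3n^{3/4}}\big)\text{-trap for }\delta.
$$

*The new initial policy enters the old tree with probability at least $1-1/n$.*

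*Proof.* **Step 1: the tree and its schedule.** Place a chain of histories $1,\ldots,n$ above the old root. At history $t$, continuing leads to the next history, or to the old root when $t=n$. Exiting has initial probability $n^{-2}$ and leads to timer $t$.

Put $S=n^{10}$, $P=\log\kappa$, and $\theta=n^{-1/2}$. Define $\alpha\in(0,1)$ by $\alpha+\kappa(1-\alpha)=L$, and set

$$
\phi=\log(\kappa/L)+n^{-1/3},\qquad\gamma=\alpha P-\phi=\log\mathsf S-n^{-1/3}.
$$

The last equality uses $(1-\alpha)P=1-1/L$. For large $n$, we have $0<\phi<P$ and $\gamma>0$.

Let $b_1=b+2/n$, $B_1=B+n^{-1/4}$, and $z_*=n\gamma-n^{3/4}$. Define the reward scale

$$
\Phi(z)=b_1+(B_1-b_1)\Psi\big(\theta(z-z_*)\big),\qquad\Psi(y)=\frac12+\frac{y}{2(1+|y|)}.
$$

The function $\log\Phi'$ is $2\theta$-Lipschitz. Moreover, $\Phi'\ge cn^{-3/2}$ on any range $|z-z_*|=O(n)$.

Before time $S$, timer $t$ schedules a fast leaf with reward $b+(n+1-t)n^{-2}$. From time $S$ onward, use the clock $\xi=\log(s-S+1)$. For $j\in\mathbb Z$, period $j$ of timer $t$ is

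$$
jP+t\phi\le\xi<(j+1)P+t\phi.
$$

Put $z_{t,j}=jP+t\alpha P$. During the first $P-\phi$ clock units of this period, schedule a slow leaf with reward $\Phi(z_{t,j})$. During the last $\phi$ units, schedule a fast leaf with reward $\Phi(z_{t,j}+\theta)$. Include the leaves scheduled for

$$
0\le\xi\le\xi_{\max}:=n\gamma-2n^{3/4}.
$$

Each timer has $O(n)$ leaves, with reward increments at least $cn^{-2}$. Initialize it by Lemma A.7. All rewards are at most $B_1$.

At clock $\xi$, the argument of $\Phi$ for timer $t$ lies in $(\xi+t\gamma-P,\ \xi+t\gamma+\theta]$. The tails of $\Psi$ therefore give

$$
\begin{aligned}
\text{every reward of timer }1&\le b+2/n+\tfrac12n^{-1/4},\\
\text{every reward scheduled by timer }n\text{ from time }S&\ge B+\tfrac12n^{-1/4}.
\end{aligned} \tag{10}
$$

**Step 2: each period favors the exit.** Let $v_t(s)$ and $T_t(s)$ be the scheduled reward and weight of timer $t$. For $t<n$, define

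$$
X_t(s)=\int_S^s\frac{v_t-v_{t+1}}{T_{t+1}}\,ds'.
$$

Consider a period of timer $t$ that starts at clock $\xi_0$ and has $z=z_{t,j}$. Throughout it, $\Phi(z)\le v_t\le\Phi(z+\theta)$.

- The first $\phi$ clock units last for time $e^{\xi_0}(e^\phi-1)$. Timer $t+1$ is fast and has reward $\Phi(z-(1-\alpha)P+\theta)$, so the integrand is positive.
- The remainder lasts for time $e^{\xi_0}(\kappa-e^\phi)$. Timer $t+1$ is slow and has reward $\Phi(z+\alpha P)$, so the integrand is negative.

The whole period contributes at least

$$
\frac{Pe^{\xi_0}\Phi'(z)}{T_{\max}}\Big[\kappa(1-\alpha)(e^\phi-1)-\alpha(\kappa-e^\phi)-O(\theta)\Big].
$$

The bracket equals $Le^\phi-\kappa-O(\theta)=\kappa(e^{n^{-1/3}}-1)-O(n^{-1/2})$. The contribution is therefore at least $cn^{-11/6}e^{\xi_0}$.

The positive part comes first, so every initial segment of a period also contributes a nonnegative amount. The partial period that begins at time $S$ costs $O(1)$. When $\xi\ge2P$, the latest completed period starts at $\xi_0\ge\xi-2P$. Consequently, for $0\le\xi\le\xi_{\max}$,

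$$
X_t(s)\ge n^{-2}(s-S)-O(1). \tag{11}
$$

**Step 3: all exits become dominant.** Fix a $\delta$-path, and write $x_t$ for the exit log-odds at history $t$. Call $s$ *good* for a timer if it is at distance at least $n^3(1+\delta s)$ from that timer's switch times. At a good time, Lemma A.7 gives the unscheduled leaves total probability at most $e^{-cn}$. For each timer, the other times in $[0,s]$ have measure $O(n^4+n^{-3}s)$.

Every $s\le S-2n^6$ is good for all timers. On this interval, the old root has value at most $b$. Continuing from history $t$ therefore has value at most $b+(n-t)n^{-2}+e^{-cn}$, while exiting has value at least $b+(n+1-t)n^{-2}$. In particular, the new root has value at most $b+2/n$.

Equation (9) now gives $x_t(S-2n^6)\ge cn^8$. During the next $2n^6$ units of time, $x_t$ changes by $O(n^6)$. Hence, for a constant $c_1>0$,

$$
x_t\ge c_1n^8\quad\text{on }[S-2n^6,S]\text{ for every }t.
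$$

**Step 4: all exits remain dominant.** Put $S'=S-1+e^{\xi_{\max}}$. Suppose that $s\in[S,S']$ is the first time after $S$ at which some $x_t$ equals $n$. Until then, every exit has probability at least $1-e^{-n}$.

Let $t<n$. At times good for timers $t$ and $t+1$, the right side of (9) equals

$$
(v_t-v_{t+1})/T_{t+1}+O(e^{-cn}).
$$

At all other times, both expressions are $O(1)$. Equations (8) and (11) give

$$
x_t(s)\ge c_1n^8+n^{-2}(s-S)-O(n^4+n^{-3}s)>n,
$$

since $n^{-3}s=n^7+n^{-3}(s-S)$.

For $t=n$, continuing has value at most $B$. By (10), the right side of (9) exceeds $n^{-2}$ at good times, so the same bound holds. This contradicts the choice of $s$.

Thus $x_1\ge n$ throughout $[S-2n^6,S']$. By (10), the root value there is at most $b+2/n+\frac12n^{-1/4}+e^{-n}\le b+n^{-1/4}$. Finally, $S'\ge e^{\xi_{\max}}\ge\mathsf S^ne^{-3n^{3/4}}$. ∎

### A.5 Proof of Theorem A.1

*Proof.* We may assume $\epsilon\le1/2$. Put $\delta=H^{-7}$.

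**Step 1: a long trap with constant coverage.** Let $n_i=2^in_0$. Choose $n_0$ large enough that Lemma A.8 applies for $n\ge n_0$, that $\sum_in_i^{-1/4}\le\epsilon/8$, and that $\mathsf S^ne^{-3n^{3/4}}\ge(2n)^{10}$ for $n\ge n_0$.

Start with two fast leaves of rewards $0$ and $1-\epsilon/2$. Give the second a small probability $p_0$, independent of $H$. By (9), this is an $(\epsilon/4,\,1-\epsilon/2,\,n_0^{10})$-trap for every $\delta\le1$.

Apply Lemma A.8 with $n_0,n_1,\ldots$ until the duration is at least $H^{10}$. For large $H$, this uses $O(\log H)$ positions. Apply the lemma once more, with $n=H-O(\log H)$ chosen to make the horizon $H-1$. A trap is also a trap for any shorter duration, so each application is valid.

The reward bounds increase by at most $\epsilon/4$ in total. We obtain an $(\epsilon/2,1,S_H)$-trap with $S_H=\mathsf S^He^{-4H^{3/4}}$. The leaf of reward $1-\epsilon/2$ has initial probability at least $p_0/2$.

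**Step 2: account for groups and discrete updates.** Add a root with two tokens. One enters the trap and has initial probability $p_1\le1/2$. The other ends at a fast leaf with reward $3\epsilon/4$. Let $\pi(s)$ interpolate the iterates, with $\beta\ge H^9$.

Take the largest $s_1\le S_H$ such that the restriction of $\pi(s)$ to the trap satisfies (8) on $[0,s_1]$. On this interval, the trap has value at most $\epsilon/2$. Apply (9) to the field $g$ at the new root, and use Lemma A.4. For large $H$, the probability of entering the trap is at most

$$
Cp_1\exp\big(-\epsilon s/(8T_{\max})\big).
$$

The other $G-1$ responses affect a group's lag only if one of them enters the trap. Hence $\|g^{\pi(s)}-\overline g^{\pi(s)}\|_\infty$ is at most a constant times this probability. Its integral is at most $Cp_1/\epsilon$. We make this at most $1/4$ by choosing $p_1$ small, independently of $H$.

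For large $H$, the error in Lemma A.4 is at most $1/4+\delta s$. Thus (8) holds at $s_1$ with slack $1/2$, and continuity forces $s_1=S_H$. Therefore $J(\pi_k)\le3\epsilon/4$ whenever $k\le\beta S_H$.

Finally,

$$
V_N(\pi_0)\ge(1-\epsilon/2)\big[1-(1-p_0p_1/2)^N\big],
$$

which is at least $1-\epsilon$ for an $N_0$ independent of $H$. ∎

### A.6 Proof of Theorem A.2

*Proof.* Take $p=\sqrt H$ in Lemma A.6, so that $\mathsf S_p^H=\mathsf S^He^{C\sqrt H}$. The flow has reward at least $r-\epsilon/4$ once

$$
s\ge(8H/\epsilon)^p\,\mathsf S_p^H\,pT_{\max}\log(2N/\epsilon).
$$

The time $s_*$ satisfies this condition. By (3), the reward of the flow at $s_*$ is at least $V_N(\pi_0)-3\epsilon/4$.

The field $g$ is Lipschitz in $d_\infty$. Lemma A.4 and Grönwall's inequality therefore show that $\pi_{\lceil\beta s_*\rceil}$ converges to the flow at time $s_*$ as $\beta\to\infty$. ∎

### A.7 Proof of Theorem A.3

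*Proof.* Put $s=k/\beta$.

**Case 1: equal effective lags.** Here $T$ is constant and $g^\pi=A^\pi/T$. Along every response, $\sum_tA^\pi(h_t,a_t)=R(Y)-J(\pi)$. Summing (4) over its $H$ tokens gives

$$
\log\frac{\pi_k(Y)}{\pi_0(Y)}=\frac{sR(Y)}{T}-Z+E(Y),\qquad|E(Y)|\le\frac{CH(1+Hs)}{\beta}\le1+\frac{\epsilon s}{16T},
$$

where $Z$ does not depend on $Y$. Comparing with the event $R\ge r$, we obtain

$$
\pi_k(R\le r-\epsilon/4)\le\frac{2N}{\epsilon}\exp\Big(2-\frac{\epsilon s}{8T}\Big)\le\frac\epsilon4.
$$

Hence $J(\pi_k)\ge r-\epsilon/2$, and (3) proves the claim.

**Case 2: binary rewards.** If $J(\pi_0)<\epsilon/N$, then $V_N(\pi_0)<\epsilon$. The case $J(\pi_0)=1$ is also immediate. Otherwise, differentiate $J$ along the interpolation:

$$
\dot J=\mathbb E\Big[(R-J)\sum_t\frac d{ds}\log\pi(a_t\mid h_t)\Big].
$$

The field $g$ has conditional mean zero, so it contributes

$$
\sum_t\mathbb E\frac{(Q_t-\lambda_t)^2}{T_t}\ge\frac1{T_{\max}}\sum_t\mathbb EA_t^2=\frac{J(1-J)}{T_{\max}}.
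$$

Since $\mathbb E|R-J|=2J(1-J)$, the remaining contribution is at most $2HJ(1-J)$ times the integrand in (4) in absolute value. For $\beta\ge CH^2$, integration yields

$$
\operatorname{logit}J(\pi_k)\ge\log\frac\epsilon N+\frac{s}{2T_{\max}}-1.
$$

The stated lower bound on $k$ gives $J(\pi_k)\ge1-\epsilon$. ∎
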